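\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\oth}{\overline{\theta}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oS}{\overline{S}}
\newcommand{\oSig}{\overline{\Sigma}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\distr}{\stackrel{\mathrm{d}}{\longrightarrow}}
\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
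\renewcommand{\geq}{\geqslant}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Parameter estimation for the subcritical Heston model\\[2mm]
simultaneously for all sampling steps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 60F15, 60G17, 91G70, 28A78.}
\footnote{\textit{Key words and phrases\/}: Heston model, conditional least squares estimation, sampling step, Hausdorff dimension.}

\begin{abstract}
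We study the conditional least squares estimator of the drift parameters of the subcritical Heston model as a function of the sampling step. Up to an error $o(n^{-1/2})$, where $n$ is the time horizon, its graph fills an explicit tube with width of order $\sqrt{(\log n)/n}$. The steps that asymptotically reach the fraction $\lambda$ of this width form a set of Hausdorff dimension $1-\lambda^2$. We also determine the negative powers of the volatility process for which the ergodic theorem holds for all steps at once, and the dimension of the set of exceptional steps for the remaining integrable powers.
\end{abstract}

\section{Introduction}

Financial time series are often thinned before a model is fitted, and the sampling step is chosen by a statistician who has seen the data. Limit theorems for estimators usually treat this step as fixed in advance. It is natural to ask what remains of them when all steps are considered on the same sample path.

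We consider this question for the model of Heston \cite{Hes},
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0.
\end{equation}
Here $W$ and $B$ are independent standard Wiener processes, $a,\sigma_1,\sigma_2>0$, $\alpha,\beta\in\RR$ and $|\varrho|<1$. The initial value $(y_0,x_0)\in(0,\infty)\times\RR$ is non-random, and the model is subcritical, that is, $b>0$. Let $\hth_n(h)$ be the conditional least squares estimator (CLSE) of $\theta=(a,b,\alpha,\beta)^\top$ computed from the observations at the times $0,h,2h,\ldots$ in $[0,n]$. Barczy, Pap and T.~Szab\'o \cite{BPS} proved that $\hth_n(1)$ is strongly consistent and asymptotically normal. Their proof rests on an ergodic theorem for the sequence $(Y_i)_{i\geq0}$, valid for all integrable functions. By scaling, these results hold for each fixed $h$, with a null set that depends on $h$.

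We describe the whole random function $h\mapsto\hth_n(h)$. Let $\oth_n(h)$ be the overlapping version of the CLSE, which uses all pairs of times $(s,s+h)$. We show that, almost surely and up to an error $o(n^{-1/2})$, the graph of the CLSE over a compact interval of steps fills the tube with cross-sections
\[
\oth_n(h)+\sqrt{\frac{2\log n}{n}}\,\cE(h),
\]
where $\cE(h)$ is an explicit three-dimensional ellipsoid in $\RR^4$. Thus consistency holds for all steps at once, and the exact uniform rate is $\sqrt{(\log n)/n}$. The largest estimate of $b$ over the interval has, after centering, a normal limit law. For every $q<1$, a data-dependent change of the step by at most $n^{-q}$ can destroy the central limit theorem. The only direction that is not affected is that of the growth rate $\alpha-\beta a/b$ of $X$. We also show that, for each $\lambda\in[0,1]$, the steps for which $\sqrt{n/(2\log n)}\,(\hth_n(h)-\theta)$ has the limit set $\lambda\cE(h)$ form a set of Hausdorff dimension $1-\lambda^2$. These results hold for all $a>0$.

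The ergodic theorem itself does not hold for all steps at once. For example, $\frac1n\sum_{i<n}1/Y_{ih}$ converges to its finite stationary mean for each fixed $h$ if $\nu:=2a/\sigma_1^2>1$. We show that it does so for all $h$ simultaneously if and only if $\nu>2$. For $1<\nu\leq2$ the exceptional steps have dimension $(3-\nu)/2$, so their dimension is still $1/2$ at the point where they disappear. Such sums occur in discretized maximum likelihood estimators, see Ben Alaya and Kebaier \cite{BK}.

For the Cox--Ingersoll--Ross (CIR) process $Y$ and a fixed step, the CLSE was studied by Overbeck and Ryd\'en \cite{OR}, and Li and Ma \cite{LM} treated stable CIR processes. A\"{\i}t-Sahalia and Mykland \cite{AM} considered random sampling intervals, and Lindner et al.\ \cite{LSTW} proposed data-driven subsampling rates for estimating diffusion parameters. The use of overlapping observations goes back at least to Hansen and Hodrick \cite{HH}. Armstrong and Koles\'ar \cite{AK} studied the related problem of choosing a kernel bandwidth after seeing the data. Ergodic theorems along almost every step are discussed by Bergelson et al.\ \cite{BLM}. We know of no earlier result on the exact uniform rate in the step, or on the exceptional steps, for an estimator of a diffusion.

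The closest mathematical analogues concern other objects. The maximum of the periodogram was studied by An et al.\ \cite{ACH} and by Lin and Liu \cite{LL}, and its law of the iterated logarithm at almost every frequency by Cuny et al.\ \cite{CMP}. The function $1-\lambda^2$ is the dimension found by Orey and Taylor \cite{OT} for the fast times of a Wiener process; see also Khoshnevisan et al.\ \cite{KPX} and, for random exponential sums, \cite{Ext}. We borrow from this literature the combination of a second moment estimate with a Cantor set construction. Its results do not apply to the CLSE, since a sampling grid involves all harmonics of the frequency $1/h$, and the observations themselves change with $h$.

The paper is organized as follows. Section 2 collects facts on the CIR process, continuous martingales and Hausdorff measures. In Section 3 we study the ergodic theorem for all steps, see Theorem \ref{Thm_erg}. In Section 4 we pass to transformed parameters and approximate $\hth_n(h)-\oth_n(h)$ by a stochastic integral whose integrand depends on the phase of the grid. The key fact, Lemma \ref{Lem_bracket}, is that the integrals belonging to two nearby steps become orthogonal when $n|h-h'|$ is large. Section 5 contains the main results, Theorems \ref{Thm_tube} and \ref{Thm_dim}.

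\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I_k$ for the unit matrix, $\otimes$ for the Kronecker product and $\{x\}$ for the fractional part of $x$. The closed unit ball of $\RR^3$ is $\BB$. Hausdorff dimension and $D$-dimensional Hausdorff measure are denoted by $\dim$ and $\cH^D$. The augmented filtration of $(W,B)$ is $(\cF_t)_{t\geq0}$.

Throughout, $H=[h_0,h_1]$ with $0<h_0<h_1<\infty$, $n$ is a large integer, and $\ell:=\log n$. Positive constants $C$ and $c_0$ may change from line to line. They may depend on the model, on $H$ and on other fixed quantities, but not on $n$ or on $h\in H$. We fix a set $\cG_n\subset H$ of $O(n^5)$ points such that every point of $H$ is within distance $n^{-5}$ of $\cG_n$.

Events depending on $n$, and possibly on further parameters, hold \emph{with overwhelming probability} if their complements have probability $O(n^{-k})$ for every $k$, uniformly in those parameters. An intersection of polynomially many such events has the same property. By the Borel--Cantelli lemma, it almost surely occurs for all large $n$.

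Put
\[
\nu:=\frac{2a}{\sigma_1^2},\quad m:=\frac ab,\quad v:=\frac{a\sigma_1^2}{2b^2},\quad v_3:=\frac{a\sigma_1^4}{2b^3},\quad \kappa:=\frac\beta b,\quad \mu:=\alpha-\frac{\beta a}{b}.
\]
The following facts are classical, see Cox et al.\ \cite{CIR}.

\begin{Pro}\label{Pro_CIR}
Given $\cF_t$, the variable $Y_{t+u}$ is gamma distributed with scale $s_u:=\sigma_1^2(1-\ee^{-bu})/(2b)$ and random shape $\nu+P$, where $P$ is Poisson with mean $\ee^{-bu}Y_t/s_u$. The stationary law is gamma with shape $\nu$ and scale $\sigma_1^2/(2b)$. It has mean $m$, variance $v$ and third central moment $v_3$. If $\nu\geq1$, then $Y$ never hits $0$.
\end{Pro}

Let $Y_\infty$ have the stationary law, and let $(Y^*_t)_{t\in\RR}$ be a stationary version of $Y$. As a stationary one-dimensional diffusion, $Y^*$ is reversible. The generator of $Y$ acts triangularly on polynomials, with eigenvalues $0,-b,-2b,\ldots$. Hence
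\begin{equation}\label{poly}
\EE(Y_{t+u}^k\mid\cF_t)=\EE(Y_\infty^k)+\sum_{j=1}^k\ee^{-jbu}P_{k,j}(Y_t),\qquad k\in\NN,
\end{equation}
with polynomials $P_{k,j}$ of degree at most $j$. In particular, $\sup_t\EE(Y_t^k)<\infty$.

Let $Z_t:=Y_t-m$, and define $N=(N^{(1)},N^{(2)})^\top$ by
\[
N^{(1)}_t:=\sigma_1\int_0^t\sqrt{Y_u}\,\dd W_u,\qquad N^{(2)}_t:=X_t-x_0-\kappa(Y_t-y_0)-\mu t.
\]
By \eqref{SDE}, $\dd Z_t=-bZ_t\,\dd t+\dd N^{(1)}_t$, and $N$ is a martingale with
\[
\dd\langle N\rangle_t=Y_t\,\Gamma\,\dd t,\qquad
\Gamma:=\begin{bmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2-\kappa\sigma_1^2\\ \varrho\sigma_1\sigma_2-\kappa\sigma_1^2&\sigma_2^2-2\kappa\varrho\sigma_1\sigma_2+\kappa^2\sigma_1^2\end{bmatrix}.
\]
The matrix $\Gamma$ is positive definite, with determinant $\sigma_1^2\sigma_2^2(1-\varrho^2)$. Apply the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion on intervals of bounded length, and take a union bound. For all fixed $\vare,R>0$ we obtain that, with overwhelming probability,
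\begin{equation}\label{paths}
Y_t\leq n^\vare,\qquad |Y_t-Y_s|+\|N_t-N_s\|\leq n^\vare|t-s|^{1/3}
\end{equation}
for all $s,t\in[0,Rn]$ with $|t-s|\leq R$.

Next we give a moment bound, proved by the usual martingale decomposition.

\begin{Lem}\label{Lem_mom}
Let $R,t\geq1$, $k\in\NN$ and $p\geq2$. For $s\in[0,t]$, let $r_s,r'_s\in[0,R\wedge s]$, and let $P_s$ be a polynomial in three variables of degree at most $k$ with coefficients bounded by $R$. Suppose that these are non-random and measurable in $s$, and put
\[
\chi_s:=P_s(Y_s,Y_{s-r_s},Y_{s-r'_s})-\EE P_s(Y^*_0,Y^*_{-r_s},Y^*_{-r'_s}).
\]
If a measure $\pi$ on $[0,t]$ gives mass at most $R$ to each interval of length $1$, then $\|\int\chi_s\,\pi(\dd s)\|_{L^p}\leq C\sqrt t$, where $C$ depends only on $R,k,p$ and the model.
\end{Lem}

\pf Let $r:=r_s\vee r'_s$. By \eqref{poly}, $\EE(\chi_s\mid\cF_{s-r})$ is a polynomial in $Y_{s-r}$ of degree at most $k$, with bounded coefficients and stationary mean zero. Another application of \eqref{poly} gives $\|\EE(\chi_s\mid\cF_u)\|_{L^p}\leq C\ee^{-b(s-u)}$ for $u\leq s-r$. For $s-r<u\leq s$ this bound holds because $\chi_s$ is bounded in $L^p$. Consequently $\EE\int\chi_s\,\pi(\dd s)$ is bounded, and the martingale differences
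\[
\int_{(j-1,t]}\bigl(\EE(\chi_s\mid\cF_j)-\EE(\chi_s\mid\cF_{j-1})\bigr)\,\pi(\dd s),\qquad j=1,\ldots,\lceil t\rceil,
\]
are bounded in $L^p$. Their sum is $\int\chi_s\,\pi(\dd s)$ minus its mean. Burkholder's inequality completes the proof.
\proofend

For a continuous local martingale $L$ in $\RR^k$ with $L_0=0$, the exponential inequality (Revuz and Yor \cite[Chapter IV]{RY}), applied to each coordinate, gives
\begin{equation}\label{expineq}
\PP\Bigl(\sup_{s\leq t}\|L_s\|\geq x,\ \operatorname{tr}\langle L\rangle_t\leq y\Bigr)\leq2k\,\ee^{-x^2/(2ky)},\qquad x,y>0.
\end{equation}
We also use the familiar device of completing the quadratic variation to a constant.

\begin{Lem}\label{Lem_coupling}
Let $L$ be as above, let $V$ be a non-random symmetric positive semi-definite matrix, and let $\vare>0$. On an extension of the probability space there are random vectors $g\sim\cN_k(0,V+\vare I_k)$ and $z\sim\cN_k(0,I_k)$ such that $\|L_n-g\|\leq\sqrt{2\vare}\,\|z\|$ on the event $\|\langle L\rangle_n-V\|<\vare$.
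\end{Lem}

\pf Let $\tau$ be the minimum of $n$ and the first time at which $V+\vare I_k-\langle L\rangle_t$ is singular. Take $z$ independent of everything else, and put $g:=L_\tau+(V+\vare I_k-\langle L\rangle_\tau)^{1/2}z$. For $u\in\RR^k$, the process $\exp(\mathrm{i}u^\top L_{t\wedge\tau}+\frac12u^\top\langle L\rangle_{t\wedge\tau}u)$ is a bounded martingale, so $g$ has the required characteristic function. On the stated event, $\tau=n$ and $\|V+\vare I_k-\langle L\rangle_n\|\leq2\vare$.
\proofend

Lower bounds for dimensions will come from a version of a standard construction, compare Falconer \cite[Chapter 4]{Fal}. A \emph{$w$-cell} is an interval $[iw,(i+1)w]\subset H$ with $i\in\NN$. Let $D\in(0,1)$. We call a sequence $(U_j)$ of subsets of $H$ \emph{$D$-spread} if there are numbers $0<r_j\leq w_j\to0$ with $w_jr_j^{-D}\to0$ such that the proportion of $w_j$-cells whose intersection with $U_j$ contains a closed interval of length $r_j$ tends to $1$.

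\begin{Lem}\label{Lem_Cantor}
For countably many $D$-spread sequences $(U_{k,j})_{j\in\NN}$ we have $\cH^D\bigl(\bigcap_k\limsup_jU_{k,j}\bigr)>0$.
\end{Lem}

\pf List the sequences so that each occurs infinitely often. We construct nested generations, the $k$th consisting of $M_k$ disjoint closed intervals of length $\Delta_k$. Generation $0$ is $H$. At stage $k$, take $j\geq k$ large, and put $w:=w_{k,j}$ and $\Delta_k:=r_{k,j}<\Delta_{k-1}/2$. In each interval of generation $k-1$ we can choose $\lceil\Delta_{k-1}/(4w)\rceil$ disjoint $w$-cells, and in each of these an interval of length $\Delta_k$ contained in $U_{k,j}$. If $j$ is large enough, then
\[
\frac1{M_k}\leq\frac{4w}{M_{k-1}\Delta_{k-1}}\leq\Delta_k^D.
\]
Consider the probability measure that gives mass $1/M_k$ to each interval of generation $k$. It is carried by the set in the statement. An interval of length $\Delta\in[\Delta_k,\Delta_{k-1})$, $k\geq2$, meets at most $\Delta/w+2$ cells of stage $k$. Its mass is therefore at most $4\Delta\Delta_{k-1}^{D-1}+2\Delta_k^D\leq6\Delta^D$. The mass distribution principle gives the claim.
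\proofend

\section{Ergodicity for all sampling steps}

For continuous functions of polynomial growth there are no exceptional steps.

\begin{Pro}\label{Pro_erg}
Almost surely, for every $k\in\NN$,
\[
\sup_{h\in H}\Bigl|\frac1n\sum_{i=0}^{n-1}Y_{ih}^k-\EE(Y_\infty^k)\Bigr|=O(n^{-2/5}).
\]
Almost surely, $\frac1n\sum_{i=0}^{n-1}f(Y_{ih})\to\EE f(Y_\infty)$ for all $h>0$ and all continuous $f:[0,\infty)\to\RR$ of polynomial growth.
\end{Pro}

\pf By Lemma \ref{Lem_mom}, with overwhelming probability the difference is at most $n^{-2/5}$ for all $h\in\cG_n$. By \eqref{paths} with $\vare=1/(2k)$, replacing $h$ by a nearest point of $\cG_n$ changes each $Y_{ih}^k$ by at most $kn^{1/2-4/3}$. This proves the first claim. The second follows because the gamma law is determined by its moments.
\proofend

For negative powers we need the probability of a visit to a neighbourhood of $0$. Put $a':=2(1+a)$. Let $E(t,\eta,y)$ be the event that $Y\leq a'y$ on some interval $[\tau,\tau+y]$ with $\tau\in[t,t+\eta]$.

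\begin{Lem}\label{Lem_small}
Let $\nu>1$ and fix $u_0>0$. For $t\geq u_0$, $y\in(0,1]$ and $y\leq\eta\leq u_0$,
\begin{align}
\PP\Bigl(\inf_{[t,t+y]}Y\leq y\,\Big|\,\cF_{t-u_0}\Bigr)&\leq Cy^\nu,\label{small_up}\\
\PP\bigl(E(t,\eta,y)\mid\cF_{t-u_0}\bigr)&\geq c_0\,\eta\,y^{\nu-1}\qquad\text{if }Y_{t-u_0}\leq4m.\label{small_low}
\end{align}
\end{Lem}

\pf By Proposition \ref{Pro_CIR}, $\PP(Y_{s+u}\leq x\mid\cF_s)\leq C(x/(u\wedge1))^\nu$ for all $u,x>0$. The same probability is at least $c_0x^\nu$ if $u\geq u_0$, $x\leq1$ and $Y_s\leq4m$.

Let $\tau:=\inf\{s\geq t:Y_s\leq y\}$. On $\{\tau<\infty\}$, the process $Y_{\tau+u}+a(y-u)$, $u\in[0,y]$, is a non-negative supermartingale with initial value at most $a'y/2$. Hence, given $\cF_\tau$, we have $Y\leq a'y$ on $[\tau,\tau+y]$ with probability at least $1/2$. The left side of \eqref{small_up} is thus at most $2\PP(Y_{t+y}\leq a'y\mid\cF_{t-u_0})\leq Cy^\nu$.

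Now consider the time that $Y$ spends in $[0,y]$ during $[t,t+\eta]$. If $Y_{t-u_0}\leq4m$, its mean given $\cF_{t-u_0}$ is at least $c_0\eta y^\nu$. It vanishes if $\tau>t+\eta$, and its mean given $\cF_\tau$ is at most $\int_0^{u_0}\min(1,C(y/u)^\nu)\,\dd u\leq Cy$. Therefore $\PP(\tau\leq t+\eta\mid\cF_{t-u_0})\geq c_0\eta y^{\nu-1}$, and \eqref{small_low} follows.
\proofend

Note that $\EE(Y_\infty^{-p})<\infty$ if and only if $p<\nu$.

\begin{Thm}\label{Thm_erg}
Let $\nu>1$ and $p\in(0,\nu)$. Let $\cD_p$ be the set of those $h>0$ for which $\frac1n\sum_{i=0}^{n-1}Y_{ih}^{-p}$ does not converge to $\EE(Y_\infty^{-p})$.
\begin{enumerate}
\item[{\rm(i)}] If $p<\nu-1$, then $\cD_p$ is almost surely empty.
\item[{\rm(ii)}] If $p\geq\nu-1$, then almost surely, for every interval $H$,
\[
\dim(\cD_p\cap H)=\frac{2p+1-\nu}{p+1}.
\]
\end{enumerate}
\end{Thm}

\pf It suffices to consider a fixed $H$. Put $u_0:=h_0/3$.

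\emph{Step 1: only very small values matter.} Fix $p<q'<q<\nu$. We show that almost surely
\begin{equation}\label{incl}
\cD_p\cap H\subset\{h\in H:Y_{ih}\leq i^{-1/q}\text{ for infinitely many }i\}.
\end{equation}
Let $y_*>0$ be a small constant, and let $y\in[n^{-1/q},y_*]$ be an integer power of $2$. Cover $H$ by $O(n/y)$ intervals $[h',h'+y/n]$ with $h'\in H$. If $h$ lies in such an interval and $1\leq i\leq n$, then $Y_{ih}\leq y$ implies $\inf_{[ih',ih'+y]}Y\leq y$. By \eqref{small_up}, the number of indices $i$ with the latter property is stochastically dominated by a binomial variable with parameters $n$ and $Cy^\nu$. It exceeds $x:=ny^{q'}$ with probability at most $(\ee Cy^{\nu-q'})^x\leq\exp(-n^{1-q'/q})$. So almost surely, for all large $n$, all such $y$ and all $h\in H$,
\[
\#\{1\leq i\leq n:Y_{ih}\leq y\}\leq ny^{q'}.
\]
Let $h\in H$ lie outside the right side of \eqref{incl}. Since $Y$ is positive, $\min_{i\leq n}Y_{ih}>n^{-1/q}$ for large $n$. Summing over dyadic ranges of values, we get for every power $y\leq y_*$ of $2$
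\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^nY_{ih}^{-p}\,\mathbf 1_{\{Y_{ih}\leq y\}}\leq\sum_{j\geq0}(2^{-j-1}y)^{-p}(2^{-j}y)^{q'}\leq Cy^{q'-p}.
\]
Apply Proposition \ref{Pro_erg} to $f(x)=(x\vee y)^{-p}$ and let $y\to0$. This gives $h\notin\cD_p$.

\emph{Step 2: upper bounds.} If $p<\nu-1$, take $q<\nu-1$. By \eqref{small_up}, the events $\inf_{[j,j+1]}Y\leq(j/h_1)^{-1/q}$ have probability $O(j^{-(\nu-1)/q})$. Only finitely many of them occur, so the right side of \eqref{incl} is empty. This proves (i).

In case (ii), \eqref{small_up} shows that the set $\{h\in H:Y_{ih}\leq i^{-1/q}\}$ can be covered by intervals of length $i^{-1-1/q}$ whose expected number is $O(i^{1+(1-\nu)/q})$. The expected sum, over all $i$, of the $D$th powers of these lengths is finite if $D>(2q+1-\nu)/(q+1)$. Letting $q\downarrow p$ gives the upper bound in (ii).

\emph{Step 3: the lower bound for $p>\nu-1$.} Take $q\in(\nu-1,p)$ and $1<s<2-(\nu-1)/q$, and put
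\[
y:=n^{-1/q},\qquad w:=n^{-s},\qquad\eta:=nw/2.
\]
Since $1<s<1+1/q$, we have $y\leq\eta\leq u_0$ for large $n$. Let $U_n$ be the set of $h\in H$ such that $Y_{ih}\leq a'y$ for some $i\in(n,2n]$. For a $w$-cell $[h,h+w]$, consider the events $E_i:=E(ih,\eta,y)$, $n<i\leq2n$. If $E_i$ occurs, then $[\tau/i,(\tau+y)/i]$ lies both in the cell and in $U_n$, and its length is at least $y/(2n)$.

We have $E_i\in\cF_{(i+1)h-u_0}$. With $p_i:=\PP(E_i\mid\cF_{ih-u_0})$, the successive products of the variables $\mathbf 1_{E_i^c}\ee^{p_i}$ form a supermartingale. Hence the probability that no $E_i$ occurs while $\sum_ip_i\geq x$ is at most $\ee^{-x}$. By Lemma \ref{Lem_mom}, $\sum_iY_{ih-u_0}\leq2mn$ with overwhelming probability. In that case at least half of the terms are at most $4m$, and \eqref{small_low} gives $\sum_ip_i\geq c_0n^{2-s-(\nu-1)/q}$. So with overwhelming probability some $E_i$ occurs for every cell.

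Thus $(U_n)$ is almost surely $D$-spread for all $D<s/(1+1/q)$. For $h\in\limsup_nU_n$ the sequence $Y_{ih}^{-p}/i$ is unbounded, and so $h\in\cD_p$. Apply Lemma \ref{Lem_Cantor}, let $s\uparrow2-(\nu-1)/q$, and then let $q\uparrow p$.

\emph{Step 4: the lower bound for $p=\nu-1$.} We use \eqref{small_low} with $u_0=\eta=1/3$ and $y_j:=(j\log j)^{-1/p}$ for large $j$. By Lemma \ref{Lem_mom}, the indices $j$ with $Y_{j-1/3}\leq4m$ almost surely have positive lower density. The sum of $y_j^{\nu-1}=1/(j\log j)$ over these indices therefore diverges. By the conditional Borel--Cantelli lemma, infinitely many of the events $E(j,1/3,y_j)$ occur.

For these $j$, let $\tau_j$ be a corresponding time, and put $U_j:=H\cap\bigcup_i[\tau_j/i,(\tau_j+y_j)/i]$. The intervals in this union that meet $H$ have lengths of order $y_j/j$ and spacings of order $1/j$. Hence these sets form a $D$-spread sequence for every $D<p/(p+1)$. For $h\in U_j$ there is an index $i$ of order $j$ with $Y_{ih}^{-p}\geq c_0\,j\log j$. So $\limsup_jU_j\subset\cD_p$, and Lemma \ref{Lem_Cantor} gives the lower bound $p/(p+1)=(2p+1-\nu)/(p+1)$.
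\proofend

\section{CLSE based on an arbitrary sampling step}

For $h>0$ we have $\EE(Y_{s+h}\mid\cF_s)=c+dY_s$ and $\EE(X_{s+h}-X_s\mid\cF_s)=\gamma+\delta Y_s$, where
\begin{equation}\label{param}
d=\ee^{-bh},\qquad c=m(1-d),\qquad\delta=-\kappa(1-d),\qquad\gamma=\mu h+\kappa c.
\end{equation}
Given a probability measure $\pi$ on $[0,n-h]$, we minimize
\[
\int\bigl[(Y_{s+h}-c-dY_s)^2+(X_{s+h}-X_s-\gamma-\delta Y_s)^2\bigr]\,\pi(\dd s)
\]
over $(c,d,\gamma,\delta)\in\RR^4$. If the minimizer is unique and has $c>0$ and $0<d<1$, we solve \eqref{param} for $(m,b,\mu,\kappa)$. This gives an estimator of $\theta=(mb,\,b,\,\mu+\kappa mb,\,\kappa b)^\top$. Otherwise we set the estimator equal to $0$.

The CLSE $\hth_n(h)$ corresponds to the uniform distribution on $\{ih:0\leq i<\lfloor n/h\rfloor\}$. For $h=1$ it is the estimator of \cite{BPS}. The overlapping estimator $\oth_n(h)$ corresponds to the uniform distribution on $[0,n-h]$.

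For $0\leq s\leq t$ and $0\leq r\leq u$ put
\[
\xi_{s,t}:=\begin{bmatrix}\ee^{b(t-s)}Z_t-Z_s\\N^{(2)}_t-N^{(2)}_s\end{bmatrix}\otimes\begin{bmatrix}1\\Z_s\end{bmatrix},\qquad
F_u(r):=\begin{bmatrix}\ee^{br}&0\\0&1\end{bmatrix}\otimes\begin{bmatrix}1\\Z_{u-r}\end{bmatrix},
\]
and let $F_u(r):=0$ for $r>u$. Then $\xi_{s,t}=\int_s^tF_u(u-s)\,\dd N_u$. Define
\[
G_t(h):=\sum_{i\geq0}\xi_{ih\wedge t,\,(i+1)h\wedge t},\qquad
\oG_t(h):=\frac1h\int_0^t\xi_{s,(s+h)\wedge t}\,\dd s.
\]
These are defined path by path and are continuous in $(t,h)$. For each fixed $h$, almost surely,
\begin{equation}\label{repr}
G_t(h)=\int_0^tF_u(h\{u/h\})\,\dd N_u,\qquad
\oG_t(h)=\int_0^t\Bigl(\int_0^1F_u(hx)\,\dd x\Bigr)\dd N_u.
\end{equation}
The second identity follows from the stochastic Fubini theorem.

Suppose that \eqref{paths} holds with $\vare=1/20$ and $R=2+h_1$. On the set $0\leq t-s\leq h_1$, $t\leq2n$, the function $\xi$ and its $\frac13$-H\"older constant are then bounded by $Cn^{1/10}$. Since $n^{11/10}(n^{-4})^{1/3}\leq1$, we get
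\begin{equation}\label{crude}
\|G_t(h)-G_t(h')\|+\|\oG_t(h)-\oG_t(h')\|\leq C\qquad\text{for }t\leq2n,\ |h-h'|\leq n^{-5}.
\end{equation}
Finally, put
\[
J(h):=\begin{bmatrix}b&m&0&0\\0&1&0&0\\\beta&\kappa m&1&a\\0&\kappa&0&b\end{bmatrix}
\operatorname{diag}\Bigl(\frac{h}{\ee^{bh}-1},\,-\frac1v,\,1,\,-\frac{h}{v(1-\ee^{-bh})}\Bigr).
\]
The first factor is the Jacobian of $\theta$ with respect to $(m,b,\mu,\kappa)$.

\begin{Lem}\label{Lem_lin}
Almost surely, for all large $n$ and all $h\in H$, both minimizers are unique and satisfy $c>0$ and $0<d<1$. Moreover, almost surely and uniformly in $h\in H$,
\[
\hth_n(h)-\theta=\frac1nJ(h)G_n(h)+O(n^{-4/5}),\qquad
\oth_n(h)-\theta=\frac1nJ(h)\oG_n(h)+O(n^{-4/5}).
\]
\end{Lem}

\pf All bounds below hold almost surely and uniformly in $h$. By \eqref{repr}, every $L^p$-norm of $G_n(h)$ and of $\oG_n(h)$ is $O(\sqrt n)$. Using $\cG_n$ and \eqref{crude}, we see that both are $O(n^{3/5})$.

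Write $[f]:=\int f_s\,\pi(\dd s)$ for either choice of $\pi$, and let $x:=\int\xi_{s,s+h}\,\pi(\dd s)\in\RR^4$. The incomplete windows at the end of $[0,n]$ contribute $O(n^{1/10})$ to $G_n(h)$ and $\oG_n(h)$. Hence $x$ equals $\frac hnG_n(h)$ or $\frac hn\oG_n(h)$, respectively, up to $O(n^{-9/10})$. In particular, $x=O(n^{-2/5})$. By Proposition \ref{Pro_erg}, Lemma \ref{Lem_mom} and \eqref{paths},
\[
[Z]=O(n^{-2/5}),\qquad\widetilde v:=[Z^2]-[Z]^2=v+O(n^{-2/5}).
\]
So the minimizer is eventually unique. We mark the estimates by a tilde, and use the identities
\[
Z_{s+h}=dZ_s+d\,\xi^{(1)}_{s,s+h},\qquad X_{s+h}-X_s=\kappa(Y_{s+h}-Y_s)+\mu h+\xi^{(3)}_{s,s+h}.
\]
The normal equations then give
\begin{align*}
\widetilde d-d&=\frac{d\,(x_2-[Z]x_1)}{\widetilde v},&
\widetilde m-m&=\frac{d\,x_1-(\widetilde d-d)[Z]}{1-\widetilde d},\\
\widetilde\kappa-\kappa&=-\frac{x_4-[Z]x_3}{(1-\widetilde d)\,\widetilde v},&
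h(\widetilde\mu-\mu)&=x_3-(\widetilde\kappa-\kappa)\bigl(d\,x_1-(1-d)[Z]\bigr).
\end{align*}
Thus eventually $0<\widetilde d<1$ and $\widetilde m>0$. Since $\widetilde b=-h^{-1}\log\widetilde d$, the estimation error for $(m,b,\mu,\kappa)$ is
\[
\Bigl(\frac{d\,x_1}{1-d},\,-\frac{x_2}{hv},\,\frac{x_3}{h},\,-\frac{x_4}{(1-d)v}\Bigr)+O(n^{-4/5}).
\]
A Taylor expansion of $\theta$ as a function of $(m,b,\mu,\kappa)$ finishes the proof.
\proofend

We now introduce the covariance matrices. Let $Z^*$ and $F^*_0(r)$, $r\geq0$, be defined from $Y^*$ by the formulas above. The autoregression $\EE(Z_{t+u}\mid\cF_t)=\ee^{-bu}Z_t$ and reversibility give $\EE(Z_0^*Z^*_{-r}Z^*_{-r'})=v_3\ee^{-b(r\vee r')}$. Therefore $\Phi(r,r'):=\EE\bigl(Y_0^*F^*_0(r)\Gamma F^*_0(r')^\top\bigr)$ is given by
\begin{equation}\label{Phi}
\Phi(r,r')=\begin{bmatrix}\Gamma_{11}\ee^{b(r+r')}&\Gamma_{12}\ee^{br}\\\Gamma_{12}\ee^{br'}&\Gamma_{22}\end{bmatrix}
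\otimes\begin{bmatrix}m&v\ee^{-br'}\\v\ee^{-br}&mv\ee^{-b|r-r'|}+v_3\ee^{-b(r\vee r')}\end{bmatrix}.
\end{equation}
This function is locally Lipschitz. Put
\begin{gather*}
S(h):=\int_0^1\Phi(hu,hu)\,\dd u,\qquad\oS(h):=\int_0^1\!\!\int_0^1\Phi(hu,hu')\,\dd u\,\dd u',\\
\Sigma(h):=J(h)S(h)J(h)^\top,\qquad\oSig(h):=J(h)\oS(h)J(h)^\top,\qquad A(h):=\Sigma(h)-\oSig(h),\\
\cE(h):=\{A(h)^{1/2}x:x\in\RR^4,\ \|x\|\leq1\}.
\end{gather*}
By Lemma \ref{Lem_mom}, $n^{-1}\langle G(h)\rangle_n\to S(h)$ and $n^{-1}\langle\oG(h)\rangle_n\to\oS(h)$ in probability. Lemmas \ref{Lem_coupling} and \ref{Lem_lin} thus give, for fixed $h$,
\begin{equation}\label{CLT}
\sqrt n(\hth_n(h)-\theta)\distr\cN_4(0,\Sigma(h)),\qquad\sqrt n(\oth_n(h)-\theta)\distr\cN_4(0,\oSig(h)).
\end{equation}
The first convergence is the central limit theorem of \cite{BPS}.

Let $\Pi$ be the $3\times4$ matrix that deletes the third coordinate.

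\begin{Lem}\label{Lem_rank}
We have $S(h)-\oS(h)=\Pi^\top V(h)\Pi$ with a positive definite $3\times3$ matrix $V(h)$. The matrix $K(h):=J(h)\Pi^\top V(h)^{1/2}$ has rank $3$, and $\cE(h)=K(h)\BB$. The functions $V^{\pm1/2}$ and $K$ are Lipschitz on $H$.
\end{Lem}

\pf For $x\in\RR^4$,
\[
x^\top(S(h)-\oS(h))x=\frac1{2h^2}\int_0^h\!\!\int_0^h\EE\Bigl(Y_0^*\bigl\|\Gamma^{1/2}(F_0^*(r)-F_0^*(r'))^\top x\bigr\|^2\Bigr)\dd r\,\dd r',
\]
and $F^*_0(r)^\top x=(\ee^{br}(x_1+x_2Z^*_{-r}),\,x_3+x_4Z^*_{-r})^\top$. For $r\neq r'$ the variables $1$, $Z^*_{-r}$ and $Z^*_{-r'}$ are linearly independent. So the quadratic form vanishes if and only if $x_1=x_2=x_4=0$. The other claims follow, because $J(h)$ is invertible, $K(h)K(h)^\top=A(h)$, and $\Phi$ is locally Lipschitz.
\proofend

The overlapping estimator is stable under a data-dependent choice of the step.

\begin{Pro}\label{Pro_over}
Let $\Psi_n(h):=n^{-1/2}J(h)\oG_n(h)$. There are random variables $\Theta_n$, bounded in $L^2$ and almost surely $O(\sqrt{\log\log n})$, such that
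\begin{equation}\label{Holder}
\|\Psi_n(h)\|\leq\Theta_n,\qquad\|\Psi_n(h)-\Psi_n(h')\|\leq\Theta_n|h-h'|^{1/2},\qquad h,h'\in H.
\end{equation}
Consequently $\sup_{h\in H}\|\oth_n(h)-\theta\|=O(\sqrt{(\log\log n)/n})$ almost surely. For any random steps $h_n\in H$ converging in probability to a constant $h$, we have $\sqrt n(\oth_n(h_n)-\theta)\distr\cN_4(0,\oSig(h))$.
\end{Pro}

\pf Put $Q_t(r):=\int_0^tF_u(r)\,\dd N_u$. By \eqref{repr}, the stochastic Fubini theorem and continuity in $h$, almost surely $h\oG_n(h)=\int_0^hQ_n(r)\,\dd r$ for all $h\in H$. By the Cauchy--Schwarz inequality, \eqref{Holder} holds with
\[
\Theta_n^2:=\frac Cn\int_0^{h_1}\|Q_n(r)\|^2\,\dd r.
\]
Young's inequality gives $\operatorname{tr}\langle Q(r)\rangle_t\leq C\int_0^t(1+Y_u^3)\,\dd u$ for $r\leq h_1$. Hence $\Theta_n$ is bounded in $L^2$.

Let $E_j$ be the event $\int_0^{2^j}Y_u^3\,\dd u\leq2^{j+1}\EE(Y_\infty^3)$. By Lemma \ref{Lem_mom}, it occurs for all large $j$. By \eqref{expineq}, for a small $c_0>0$,
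\[
\EE\Bigl(\mathbf 1_{E_j}\exp\bigl(c_02^{-j}\max_{n\leq2^j}\|Q_n(r)\|^2\bigr)\Bigr)\leq C,\qquad r\in[0,h_1].
\]
Jensen's inequality in $r$ yields $\EE\bigl(\mathbf 1_{E_j}\exp(c_0\max_{2^{j-1}<n\leq2^j}\Theta_n^2)\bigr)\leq C$, with another $c_0$. By Markov's inequality and the Borel--Cantelli lemma, this maximum is almost surely $O(\log j)$. The last two claims follow from Lemma \ref{Lem_lin} and \eqref{CLT}.
\proofend

It remains to study the difference of the two estimators. Put
\[
L_t(h):=V(h)^{-1/2}\,\Pi\,(G_t(h)-\oG_t(h)),\qquad\zeta_n(h):=n^{-1/2}L_n(h).
\]
For $n\geq h$, the third coordinate of $G_n(h)-\oG_n(h)$ equals $h^{-1}\int_0^hN_s^{(2)}\,\dd s$, which does not depend on $n$. By Lemma \ref{Lem_lin}, almost surely and uniformly in $h\in H$,
\begin{equation}\label{reduction}
\begin{split}
\sqrt n(\hth_n(h)-\oth_n(h))&=K(h)\zeta_n(h)+O(n^{-3/10}),\\
\sqrt n(\oth_n(h)-\theta)&=\Psi_n(h)+O(n^{-3/10}).
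\end{split}
\end{equation}
The next lemma shows that $\zeta_n$ has correlation length $1/n$. When $n|h-h'|$ is large, the relative phase of the two grids runs through many periods, and the covariation averages out.

\begin{Lem}\label{Lem_bracket}
There are non-random matrices $T_n(h,h')=T_n(h',h)^\top$, $h,h'\in H$, such that
\begin{equation}\label{br0}
\|n^{-1}\langle L(h),L(h')\rangle_n-T_n(h,h')\|\leq n^{-2/5}
\end{equation}
with overwhelming probability, and
\begin{align}
\|T_n(h,h')-I_3\|&\leq C\Bigl(n|h-h'|+\frac1n\Bigr),\label{br1}\\
\|T_n(h,h')\|&\leq C\Bigl(|h-h'|+\frac1{n|h-h'|}\Bigr),\qquad h\neq h'.\label{br2}
\end{align}
\end{Lem}

\pf For $u,u'\in[0,1]$ let
\begin{align*}
\tPhi_{h,h'}(u,u'):={}&\Phi(hu,h'u')-\int_0^1\Phi(hx,h'u')\,\dd x-\int_0^1\Phi(hu,h'x')\,\dd x'\\
&+\int_0^1\!\!\int_0^1\Phi(hx,h'x')\,\dd x\,\dd x'.
\end{align*}
This function is bounded and Lipschitz in $(h,h',u,u')$, and its integral in $u'$ is zero. Define
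\begin{gather*}
U_n(h,h'):=\frac1n\int_0^n\tPhi_{h,h'}(\{s/h\},\{s/h'\})\,\dd s,\\
T_n(h,h'):=V(h)^{-1/2}\,\Pi\,U_n(h,h')\,\Pi^\top V(h')^{-1/2}.
\end{gather*}
By \eqref{repr}, at time $s\geq h_1$ the density of the covariation of $G(h)-\oG(h)$ and $G(h')-\oG(h')$ has stationary mean $\tPhi_{h,h'}(\{s/h\},\{s/h'\})$. Its entries are sums of polynomials of the kind in Lemma \ref{Lem_mom}, and of integrals of such polynomials over the lags. By that lemma and Minkowski's inequality, the left side of \eqref{br0} is $O(n^{-1/2})$ in every $L^p$. This proves \eqref{br0}.

By periodicity, $U_n(h,h)=S(h)-\oS(h)+O(1/n)$. For $s\leq n$ we have $|s/h-s/h'|\leq\Delta:=n|h-h'|/h_0^2$. The fractional parts also differ by at most $\Delta$, unless $s/h$ is within $\Delta$ of an integer. Such $s$ form a set of measure at most $Cn\Delta$. Hence $\|U_n(h,h')-U_n(h,h)\|\leq C\Delta$, which gives \eqref{br1}.

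For \eqref{br2}, put $\omega:=h/h'-1$, so that $|\omega|$ is of order $|h-h'|$. Substituting $s=hx$,
\[
U_n(h,h')=\frac hn\int_0^{n/h}\tPhi_{h,h'}(\{x\},\{x+\omega x\})\,\dd x.
\]
The function $f(y):=\int_0^1\tPhi_{h,h'}(u,\{u+y\})\,\dd u$ is bounded and $1$-periodic, with mean zero. Let $j$ be an integer, $z\in[j,j+1]$, and $x=j+u$ with $u\in[0,1)$. Then $\{x+\omega x\}$ and $\{u+\omega z\}$ differ by at most $|\omega|$, except for $u$ in a set of measure at most $2|\omega|$. The integral over $x\in[j,j+1]$ is therefore $f(\omega z)+O(|\omega|)$. Averaging over $z$ and summing over $j$, we obtain
\[
U_n(h,h')=\frac hn\int_0^{\lfloor n/h\rfloor}f(\omega z)\,\dd z+O\Bigl(|\omega|+\frac1n\Bigr).
\]
The last integral is $O(1/|\omega|)$, and \eqref{br2} follows.
\proofend

\begin{Lem}\label{Lem_reg}
Almost surely, for all large $n$, we have $\|\zeta_{n'}(h')-\zeta_n(h)\|\leq1/\ell$ whenever $h,h'\in H$, $|h-h'|\leq n^{-1}\ell^{-6}$, and $n'$ is an integer with $n\leq n'\leq n(1+\ell^{-6})$.
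\end{Lem}

\pf Fix such an $n'$, and $h,h'\in\cG_n$ with $|h-h'|\leq2n^{-1}\ell^{-6}$. By \eqref{br0} and \eqref{br1}, with overwhelming probability,
\[
\operatorname{tr}\langle L(h')-L(h)\rangle_n+\operatorname{tr}\bigl(\langle L(h')\rangle_{n'}-\langle L(h')\rangle_n\bigr)\leq Cn\ell^{-6},\qquad\operatorname{tr}\langle L(h)\rangle_n\leq Cn.
\]
By \eqref{expineq}, outside a further event of probability at most $C\exp(-c_0\ell^2)$, we have $\|L_{n'}(h')-L_n(h)\|\leq\sqrt n\,\ell^{-2}$ and $\|L_n(h)\|\leq\sqrt n\,\ell$. Then $\|\zeta_{n'}(h')-\zeta_n(h)\|\leq\ell^{-2}+\ell^{-5}$. There are only polynomially many triples $(n',h,h')$. By \eqref{crude} and the Lipschitz continuity of $V^{-1/2}$, passing from $\cG_n$ to $H$ costs $O(n^{-1/2})$.
\proofend

\begin{Lem}\label{Lem_hit}
Fix $\vare\in(0,1]$. For large $n$, all $h\in H$ and $0\leq t\leq2\sqrt\ell$,
\begin{equation}\label{tail}
\PP(\|\zeta_n(h)\|>t)\leq C\sqrt\ell\,\ee^{-t^2/2}.
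\end{equation}
For large $n$, every closed interval $I\subset H$ of length $w>0$, and every $x\in\RR^3$ with $\|x\|\leq2\sqrt\ell$,
\begin{equation}\label{hit}
\PP\bigl(\|\zeta_n(h)-x\|\geq\vare\text{ for all }h\in I\bigr)\leq C\ell^{-11}+\frac{C\ell^{24}\,\ee^{\|x\|^2/2}}{nw}.
\end{equation}
\end{Lem}

\pf Apply Lemma \ref{Lem_coupling} to $n^{-1/2}L(h)$ and $T_n(h,h)$, with $n^{-1/3}$ in the role of $\vare$. With overwhelming probability, $\zeta_n(h)$ is within $n^{-1/8}$ of a centered normal vector with covariance $I_3+O(n^{-1/3})$. This gives \eqref{tail}. The exceptional probability is absorbed because $\ee^{-t^2/2}\geq n^{-2}$.

For \eqref{hit} we may assume $nw\geq\ell^{24}$. Choose $M:=\lfloor nw\ell^{-24}\rfloor$ equally spaced points of $I$ with spacing $\ell^{12}/n$. Any two distinct points $h,h'$ among them satisfy $\ell^{12}/n\leq|h-h'|\leq C\ell^{-12}$. Apply Lemma \ref{Lem_coupling} to the six-dimensional martingale $n^{-1/2}(L(h),L(h'))$, and use Lemma \ref{Lem_bracket}. With overwhelming probability, $(\zeta_n(h),\zeta_n(h'))$ is within $n^{-1/8}$ of a centered normal vector with covariance $I_6+O(\ell^{-12})$. On the ball of radius $5\sqrt\ell$, the density of this vector is the standard normal density multiplied by $1+O(\ell^{-11})$.

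Let $p$ be the standard normal measure of the ball $x+\vare\BB$. By the symmetry of $\BB$ and Jensen's inequality, $p\geq c_0\ee^{-\|x\|^2/2}\geq c_0n^{-2}$. Scaling the ball about its center shows that a change of its radius by $n^{-1/8}$ changes $p$ by a factor $1+O(n^{-1/8}\sqrt\ell)$. Thus the events $E_h:=\{\|\zeta_n(h)-x\|<\vare\}$ at the chosen points satisfy
\[
\PP(E_h)=p\,(1+O(\ell^{-11})),\qquad\PP(E_h\cap E_{h'})=p^2(1+O(\ell^{-11})),\quad h\neq h'.
\]
By Chebyshev's inequality, the probability that none of them occurs is at most $C\ell^{-11}+C/(Mp)$. This gives \eqref{hit}.
\proofend

\section{Uniform asymptotics and exceptional sampling steps}

We first describe the graph of the CLSE. In the following theorem, $q=0$ corresponds to a fixed interval of steps, and $q>0$ to small perturbations of the step $h_0$.

\begin{Thm}\label{Thm_tube}
Let $q\in[0,1)$, and put
\[
H_n:=[h_0,\,h_0+(h_1-h_0)n^{-q}],\qquad R_n:=\sqrt{2(1-q)\log n}.
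\]
Almost surely, the Hausdorff distance in $\RR^5$ between the sets
\[
\bigl\{\bigl(h,\sqrt n(\hth_n(h)-\oth_n(h))\bigr):h\in H_n\bigr\}\qquad\text{and}\qquad\bigl\{(h,R_nx):h\in H_n,\ x\in\cE(h)\bigr\}
\]
tends to $0$ as $n\to\infty$.
\end{Thm}

\pf Fix $\vare\in(0,1)$. We show that almost surely, for all large $n$,
\begin{enumerate}
\item[(a)] $\|\zeta_n(h)\|\leq R_n+2\vare$ for all $h\in H_n$;
\item[(b)] for all $h\in H_n$ and $x\in R_n\BB$, there is $h'\in H_n$ with $|h'-h|\leq C/\ell$ and $\|\zeta_n(h')-x\|\leq4\vare$.
\end{enumerate}
The theorem follows from these claims and \eqref{reduction}, since $\cE(h)=K(h)\BB$, the function $K$ is Lipschitz, and $R_n/\ell\to0$.

Take $n_1$ large and put $n_{j+1}:=n_j+\lfloor n_j(\log n_j)^{-6}\rfloor$. For $k\in\NN$ there are $O(k^6)$ indices $j$ with $k\leq\log n_j<k+1$. Hence
\begin{equation}\label{summable}
\sum_j(\log n_j)^{-8}<\infty.
\end{equation}

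Let $n=n_j$. Take an $n^{-1}\ell^{-6}$-net of $H_n$ with $O(n^{1-q}\ell^6)$ points. By \eqref{tail}, the probability that $\|\zeta_n\|>R_n+\vare$ at some point of this net is at most $C\ell^7\ee^{-\vare R_n}=O(\ell^{-8})$.

Next, divide $H_{n_{j+1}}$ into $\lceil\ell\rceil$ equal intervals, each of length at least $c_0n^{-q}/\ell$. Take an $\vare$-net of $(R_n-\vare)\BB$ consisting of $O(\ell^{3/2})$ points of this ball. For each of these intervals $I$ and each point $x$ of the net, the probability in \eqref{hit} is at most
\[
C\ell^{-11}+C\ell^{25}\ee^{-\vare R_n}=O(\ell^{-11}).
\]
The sum over all pairs $(I,x)$ is $O(\ell^{-17/2})$.

By \eqref{summable}, almost surely none of these events occurs for large $j$. For $n_j\leq n\leq n_{j+1}$ we have $H_{n_{j+1}}\subset H_n\subset H_{n_j}$. The lengths of these intervals differ by $O(\ell^{-6})$, and $R_n-R_{n_j}\to0$. Lemma \ref{Lem_reg} now gives (a) and (b) for all large $n$.
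\proofend

The error in Theorem \ref{Thm_tube} is smaller than the fluctuations of the center of the tube. So the theorem determines both the uniform rate and the limit law of the largest estimate.

\begin{Cor}\label{Cor_max}
Let $u\in\RR^4$ and $s_u(h):=(u^\top A(h)u)^{1/2}$. Almost surely,
\[
\lim_{n\to\infty}\sqrt{\frac{n}{2\log n}}\,\sup_{h\in H}u^\top(\hth_n(h)-\theta)=\max_{h\in H}s_u(h).
\]
In particular, almost surely $\hth_n(h)\to\theta$ for all $h>0$. If $s_u$ attains its maximum on $H$ at a single point $h_*$, then
\[
\sqrt n\,\sup_{h\in H}u^\top(\hth_n(h)-\theta)-s_u(h_*)\sqrt{2\log n}\ \distr\ \cN\bigl(0,u^\top\oSig(h_*)u\bigr).
\]
\end{Cor}

\pf Theorem \ref{Thm_tube} with $q=0$ and Proposition \ref{Pro_over} give the first claim, since $s_u(h)=\max_{x\in\cE(h)}u^\top x$. Together with \eqref{reduction}, they also show that
\[
\sqrt n\,\sup_{h\in H}u^\top(\hth_n(h)-\theta)-\max_{h\in H}\bigl(u^\top\Psi_n(h)+\sqrt{2\ell}\,s_u(h)\bigr)\to0
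\]
in probability. By \eqref{Holder}, a point $h_n$ at which this maximum is attained satisfies
\[
0\leq s_u(h_*)-s_u(h_n)\leq\frac{2\|u\|\Theta_n}{\sqrt{2\ell}}.
\]
Hence $h_n\to h_*$ in probability. The maximum exceeds the value at $h_*$ by at most $\|u\|\Theta_n|h_n-h_*|^{1/2}$, which tends to $0$ in probability. It remains to use \eqref{CLT}.
\proofend

\begin{Rem}
For the parameter $b$, formula \eqref{Phi} gives
\[
A_{22}(h)=\int_0^1(2u-1)\varphi(hu)\,\dd u,\qquad\oSig_{22}(h)=\int_0^12(1-u)\varphi(hu)\,\dd u,
\]
where $\varphi(r):=2b\,(\ee^{2br}+a^{-1}\sigma_1^2\ee^{br})$. The function $A_{22}$ is strictly increasing, because $u\mapsto u\varphi'(hu)$ is. So the last claim of Corollary \ref{Cor_max} applies to $\widehat b_n$, with $h_*=h_1$.

In contrast, the proof of Lemma \ref{Lem_lin} shows that the estimator of $\mu=\alpha-\beta a/b$ equals $\mu+N_n^{(2)}/n+O(n^{-4/5})$, uniformly in $h\in H$. Its limit law is therefore the same for every choice of steps in $H$, data-dependent or not. This accounts for the missing dimension of $\cE(h)$.
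\proofend
\end{Rem}

\begin{Rem}
Up to logarithmic factors, $1/n$ is the critical size of a perturbation of the step. Let $q\in(0,1)$, and let $h_n$ maximize $\widehat b_n$ over the multiples of $n^{-2}$ in $[1,1+n^{-q}]$. By Theorem \ref{Thm_tube}, Proposition \ref{Pro_over} and Lemma \ref{Lem_reg},
\[
\sqrt{\frac{n}{2\log n}}\,(\widehat b_n(h_n)-b)\to\sqrt{(1-q)A_{22}(1)}>0\qquad\text{almost surely.}
\]
Hence the coverage probability of the usual confidence interval tends to $0$. On the other hand, let $h_n$ be any random steps with $|h_n-1|\leq n^{-1}(\log n)^{-6}$. Then $\sqrt n(\hth_n(h_n)-\hth_n(1))\to0$ in probability, by \eqref{Holder}, \eqref{reduction} and Lemma \ref{Lem_reg}.
\proofend
\end{Rem}

Finally, we consider steps that depend on the sample path but not on $n$. Let $\cL(h)$ be the set of limit points of the sequence
\[
\sqrt{\frac{n}{2\log n}}\,(\hth_n(h)-\theta),\qquad n\geq2,
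\]
and put $\lambda(h):=\inf\{\lambda\geq0:\cL(h)\subset\lambda\cE(h)\}$.

\begin{Thm}\label{Thm_dim}
The following statements hold on a single event of probability one.
\begin{enumerate}
\item[{\rm(i)}] For every $h>0$, the above sequence is bounded and $\cL(h)\subset\cE(h)$.
\item[{\rm(ii)}] For every $\lambda\in[0,1]$ and every interval $H$,
\[
\dim\{h\in H:\cL(h)=\lambda\cE(h)\}=\dim\{h\in H:\lambda(h)\geq\lambda\}=1-\lambda^2.
\]
\item[{\rm(iii)}] We have $\cL(h)=\{0\}$ for Lebesgue almost every $h>0$, and $\cL(h)=\cE(h)$ for every $h>0$ outside a set of first Baire category.
\end{enumerate}
\end{Thm}

\pf It suffices to work on a fixed $H$ with rational endpoints. Let $\cL_0(h)$ be the set of limit points of $\zeta_n(h)/\sqrt{2\ell}$. By claim (a) in the proof of Theorem \ref{Thm_tube}, this sequence is bounded and $\cL_0(h)\subset\BB$. By \eqref{reduction} and Proposition \ref{Pro_over}, $\cL(h)=K(h)\cL_0(h)$ for all $h\in H$. This proves (i). Since $K(h)$ is injective, we also have
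\[
\lambda(h)=\limsup_{n\to\infty}\frac{\|\zeta_n(h)\|}{\sqrt{2\ell}}.
\]

\emph{Upper bound.} Let $\lambda'\in(0,1)$ be rational, and let $(n_j)$ be the sequence in \eqref{summable}. For $n=n_j$, cover $H$ by $O(n\ell^6)$ intervals of length $n^{-1}\ell^{-6}$ with left endpoints in $H$. Retain those for which $\|\zeta_n\|>\lambda'\sqrt{2\ell}$ at the left endpoint. By Lemma \ref{Lem_reg}, each $h$ with $\lambda(h)>\lambda'$ lies in a retained interval for infinitely many $j$. By \eqref{tail}, the expected sum of the $D$th powers of the lengths of all retained intervals is at most
\[
C\sum_jn_j^{1-\lambda'^2-D}(\log n_j)^7.
\]
By \eqref{summable}, this is finite if $D>1-\lambda'^2$. So almost surely $\dim\{h\in H:\lambda(h)>\lambda'\}\leq1-\lambda'^2$ for all rational $\lambda'\in(0,1)$. It follows that
\begin{equation}\label{dim_up}
\dim\{h\in H:\lambda(h)\geq\lambda\}\leq1-\lambda^2\qquad\text{for all }\lambda\in[0,1].
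\end{equation}
In particular, $\{h\in H:\lambda(h)>0\}$ is a Lebesgue null set. This proves the first part of (iii), and (ii) for $\lambda=0$.

\emph{Lower bound.} Let $x\in\mathbb Q^3$ with $\|x\|<1$, and let $s\in(0,1-\|x\|^2)$ be rational. For $n=2^j$ put
\[
U_j(x):=\bigl\{h\in H:\|\zeta_n(h)-\sqrt{2\ell}\,x\|<2\bigr\}.
\]
By \eqref{hit}, the probability that a given $n^{-s}$-cell contains no $h$ with $\|\zeta_n(h)-\sqrt{2\ell}\,x\|<1$ is at most
\[
C\ell^{-11}+C\ell^{24}n^{\|x\|^2+s-1}=O(j^{-11}).
\]
The expected proportions of such cells are summable, so these proportions tend to $0$ almost surely. By Lemma \ref{Lem_reg}, each of the other cells contains a closed interval of length $n^{-1}\ell^{-6}$ lying in $U_j(x)$. Hence, on one event of probability one, $(U_j(x))_j$ is $D$-spread for all these $x$ and all $D\in(0,1-\|x\|^2)$. Note that $h\in\limsup_jU_j(x)$ implies $x\in\cL_0(h)$.

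Let $\lambda\in(0,1)$ and $D:=1-\lambda^2$. Apply Lemma \ref{Lem_Cantor} to the sequences with $\|x\|<\lambda$. As $\cL_0(h)$ is closed, we obtain
\[
\cH^D\{h\in H:\cL_0(h)\supset\lambda\BB\}>0.
\]
By \eqref{dim_up}, the set $\{h\in H:\lambda(h)>\lambda\}$ is a countable union of sets of dimension less than $D$, so it is $\cH^D$-null. Therefore $\cH^D\{h\in H:\cL_0(h)=\lambda\BB\}>0$. Together with \eqref{dim_up}, this proves (ii) for $0<\lambda<1$.

Finally, $\zeta_n$ is continuous in $h$, so each set $\bigcup_{j\geq k}U_j(x)$ is open in $H$. It is dense because $(U_j(x))_j$ is spread. On the intersection of these sets over all $k$ and $x$ we have $\cL_0(h)=\BB$. This proves the second part of (iii). The intersection is non-empty by Baire's theorem, and \eqref{dim_up} then gives (ii) for $\lambda=1$.
\proofend

\end{document}
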